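# Phaseless inverse scattering with a generic background: determining data sets at fixed energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the determination of a bounded real or absorbing potential, supported in a bounded convex domain $D\subset\mathbb R^d$, $d\ge2$, from the differential scattering cross section of its sum with one known real background potential. The energy is fixed, and the cross section is given on a prescribed set of pairs of incident and outgoing directions. The background lies in a region separated from $D$ whose convex hull contains $\overline D$. We prove that a background giving global uniqueness exists if and only if the set contains infinitely many pairs with distinct incident directions and distinct outgoing directions. In this case smooth backgrounds that are generic in the sense of Baire give uniqueness. In particular, for such backgrounds, backscattering intensities at one energy along one arc determine the potential. For backscattering we also give a reconstruction formula, which only requires the background region to extend beyond $D$ on two opposite sides. No smallness or high energy assumption is made. Stability estimates are not obtained.

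**Keywords:** Schrödinger equation, monochromatic scattering, phaseless inverse scattering, background scatterers, backscattering, uniqueness

**AMS subject classification:** 35J10, 35P25, 35R30, 81U40

## 1 Introduction

This work concerns inverse scattering from measurements that carry no phase. Detectors of particles, light and X-rays record intensities, and a classical way to make up for the lost phase is to place a known scatterer near the unknown one. We determine which monochromatic measurements suffice when this is done.

We consider the Schrödinger equation

$$-\Delta\psi+q(x)\psi=E\psi,\qquad x\in\mathbb R^d,\quad d\ge2,\quad E>0,\tag{1.1}$$

which at fixed $E$ includes the Helmholtz equation with a variable refractive index. Let $S=\{k\in\mathbb R^d:k^2=E\}$ and $\mathcal M_E=S\times S$. The scattering solution with incident momentum $k\in S$ satisfies

$$\psi(x,k)=e^{ikx}+\frac{e^{i|k||x|}}{|x|^{(d-1)/2}}\,A\Big(k,|k|\frac{x}{|x|}\Big)+O\big(|x|^{-(d+1)/2}\big),\qquad |x|\to\infty .$$

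Here $A=A[q]$ is the scattering amplitude, and $\sigma[q]=|A[q]|^2$ is the differential scattering cross section. Both are functions on $\mathcal M_E$.

We take $q=v+w$, where $v$ is unknown and the background $w$ is real and known. Throughout,

$$D,\Omega\subset\mathbb R^d\ \text{are nonempty, open and bounded},\quad D\text{ is convex},\quad \overline D\cap\overline\Omega=\varnothing,\tag{1.2}$$

$$v\in L^\infty(\mathbb R^d),\qquad v=0\ \text{outside }D,\qquad \operatorname{Im}v\le0 .\tag{1.3}$$

Let $\mathcal W$ be the closure of $C_0^\infty(\Omega;\mathbb R)$ in $C^\infty(\mathbb R^d)$. This is a Fréchet space. A property holds for *generic* $w$ if it holds on a dense $G_\delta$ subset of $\mathcal W$.

**Problem 1.** *Let $\mathcal M'\subseteq\mathcal M_E$. Find $v$ from $\sigma[v+w]$ on $\mathcal M'$, for a suitable known $w$.*

This is Problem 2(A) of Hohage, Novikov and Sivkin [10], who leave the choice of $\mathcal M'$ and $w$ open. Developing [1, 15, 17, 18], they construct approximations to $v$ whose errors decay as $E\to+\infty$. They use sets $\Gamma_E\subset\mathcal M_E$ on which $k-l$ takes every value in the ball $|p|\le2\sqrt E$. Their results do not decide whether these data determine $v$ at fixed $E$.

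Exact monochromatic uniqueness theorems with a reference scatterer were obtained in [23, 24], using superpositions of incident waves. See also [12] for reference point scatterers and [19] for recent reconstruction methods. With phase, the amplitude on all of $\mathcal M_E$ determines the potential; see Section 2.3. The ability of known scatterers to supply additional views of a target was studied in [6].

Our main results are the following. Call $\mathcal M'$ *rich* if it contains an infinite sequence $(k_j,l_j)$ in which the $k_j$ are distinct and the $l_j$ are distinct.

- Suppose that $\overline D$ lies in the convex hull of $\Omega$. If $\mathcal M'$ is rich, then for generic $w$ the data of Problem 1 determine every $v$ satisfying (1.3). See Theorem 3.1.
- If $\mathcal M'$ is not rich, then uniqueness fails for every real background, even with phase information. See Theorem 3.2.
- Suppose only that $\Omega$ extends beyond $D$ on two opposite sides. For generic $w$, a linear formula recovers the phased amplitude from $\sigma[v+w](k,-k)$. This gives exact uniqueness on every $\Gamma_E$. See Theorem 3.3.

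Thus the usual count of variables is no obstruction to uniqueness: a real function of one angle can determine a complex function of $d$ variables. We know of no earlier theorem determining general potentials from far-field backscattering data at one energy, even with phase.

The effect is due to multiple scattering between $v$ and $w$. In the Born approximation the backscattering amplitude depends only on the Fourier transform of $v+w$ on the sphere $|p|=2\sqrt E$. It is then blind to $v=(\Delta+4E)\varphi$, $\varphi\in C_0^\infty(D)$, whatever $w$ is.

Section 2 contains preliminaries. The results and the scheme of the main proof are in Section 3, and Section 4 gives conclusions. The remaining proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Direct scattering

We write $xy=\sum x_jy_j$, $\langle f,g\rangle=\int fg\,dx$ and $e_k(x)=e^{ikx}$. Let

$$Q=\{k\in\mathbb C^d:k^2=E\},\qquad \omega(k)=-\operatorname{Im}k/|\operatorname{Im}k|\quad\text{for }k\in Q\setminus S.$$

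The complex manifold $Q$ is connected, and a holomorphic function on $Q$ that vanishes on an open subset of $S$ is zero. We have

$$|\operatorname{Re}k|^2=E+|\operatorname{Im}k|^2,\qquad |e_k(x)|=e^{|\operatorname{Im}k|\,\omega(k)x},\qquad \omega(\bar k)=-\omega(k).$$

For a bounded compactly supported $w$ with $\operatorname{Im}w\le0$, let $R_w=(-\Delta+w-E-i0)^{-1}$, with kernel $G_w(x,y)=G_w(y,x)$. For $k,m\in Q$ put

$$\psi_w(k)=\psi_w(\cdot,k)=e_k-R_w(we_k),\qquad F_w(k,m)=\langle we_k,\psi_w(m)\rangle .\tag{2.1}$$

The function $F_w$ is holomorphic and symmetric. On $\mathcal M_E$, the amplitude $A[w](k,l)$ equals $F_w(k,-l)$ times a nonzero constant depending only on $d$ and $E$.

We use the following standard facts; see, for example, [8]. On a bounded open set, $R_w$ is bounded from $L^2$ to $H^2$ and from $L^\infty$ to $L^\infty$, and it depends continuously on $w\in L^\infty$ with support in a fixed ball. For $w'$ near $w$, and $x,y$ in a bounded set,

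$$|G_w(x,y)|\le C|x-y|^{1-d},\qquad |G_{w'}(x,y)-G_w(x,y)|\le C\|w'-w\|_\infty|x-y|^{1-d}.\tag{2.2}$$

The kernel is real-analytic for distinct $x,y\notin\operatorname{supp}w$, and smooth off the diagonal if $w$ is smooth. For $k\in S$, locally uniformly in $x$,

$$G_w(x,-sk/|k|)=a(s)\big(\psi_w(x,k)+o(1)\big),\qquad a(s)=c\,s^{(1-d)/2}e^{i\sqrt Es},\quad s\to+\infty,\tag{2.3}$$

where $c\neq0$. Finally, $\psi_w(x,k)-e_k(x)=O(|x|^{(1-d)/2})$ for each $k\in Q$.

### 2.2 Scattering in the presence of a background

Let $H$ be the closure in $L^2(D)$ of the solutions of $\Delta u+Eu=0$ defined near $\overline D$. Let $\mathcal T$ be the space of bounded symmetric bilinear forms on $H$. For $w\in\mathcal W$ we regard $\psi_w(k)$ and $g_y:=G_w(\cdot,y)$, $y\notin\overline D$, as elements of $H$.

The resolvent identity gives

$$F_{v+w}(k,m)=F_w(k,m)+\langle v\psi_{v+w}(k),\psi_w(m)\rangle .\tag{2.4}$$

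The last term equals $T_v(\psi_w(k),\psi_w(m))$, where $T_v\in\mathcal T$ is the form

$$T_v(u,u')=\langle(v-vR_{v+w}v)u,u'\rangle .$$

We treat this form as the unknown. For arbitrary $T\in\mathcal T$ we set

$$\begin{aligned}
F_{w,T}(k,m)&=F_w(k,m)+T(\psi_w(k),\psi_w(m)),\\
\Sigma_{w,T}(k,m)&=F_{w,T}(k,m)\,\overline{F_{w,T}(\bar k,\bar m)},\\
G_{w,T}(y,z)&=G_w(y,z)-T(g_y,g_z),\\
\psi_{w,T}(y,m)&=\psi_w(y,m)-T(g_y,\psi_w(m)).
\end{aligned}\tag{2.5}$$

The function $\Sigma_{w,T}$ is holomorphic and symmetric on $Q\times Q$. Up to a positive constant, $\sigma[v+w](k,l)=\Sigma_{w,T_v}(k,-l)$. This identity defines the holomorphic extension of $\sigma$.

We need a Runge approximation property.

**Lemma 2.1.** *Let $w\in\mathcal W$, and let $W$ be an open ball with $\overline W\cap\overline D=\varnothing$. Then $\{R_w\varphi|_D:\varphi\in C_0^\infty(W)\}$ is dense in $H$. In particular, the $g_y$, $y\in W$, span a dense subspace.*

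*Proof.* Suppose that $\phi\in L^2(D)$ annihilates this set. Then $U=R_w\phi$ vanishes in $W$. By unique continuation it vanishes in the connected set $\mathbb R^d\setminus\overline D$. Hence $\phi=-(\Delta+E)U$ with $U\in H^2(\mathbb R^d)$ supported in $\overline D$, and so $\phi$ annihilates $H$. ∎

### 2.3 Some known results

**Uniqueness with phase information.** Two bounded compactly supported potentials with nonpositive imaginary parts coincide if their amplitudes coincide on $\mathcal M_E$ for one $E>0$. See [14, 21, 8] for $d\ge3$ and [5, 2] for $d=2$. By (2.4), the form $T_v$ therefore determines $v$ when $w$ is known.

**Analytic sets** [7]. Any intersection of analytic subsets of a complex manifold is analytic. The irreducible components of an analytic set form a locally finite family. Compact analytic subsets of $\mathbb C^n$ are finite. Holomorphic functions on an irreducible analytic set obey the identity and maximum principles.

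**Smith's inequality** [20]. Let $\mathbb A$ be a homogeneous matrix differential operator of order $P$ with constant coefficients. If its symbol is injective for every $\zeta\in\mathbb C^d\setminus\{0\}$, then on the unit ball

$$\|\nabla^P\varphi\|_{L^2}\le C\big(\|\mathbb A\varphi\|_{L^2}+\|\varphi\|_{L^2}\big).\tag{2.6}$$

## 3 Main new results

### 3.1 The case of general data sets

We assume here that

$$\overline D\subset\operatorname{conv}\Omega .\tag{3.1}$$

For example, $\Omega$ may consist of $d+1$ arbitrarily small balls, arbitrarily far from $D$.

**Theorem 3.1.** *Let $d\ge2$ and $E>0$, let (1.2) and (3.1) hold, and let $\mathcal M'\subseteq\mathcal M_E$ be rich. Then generic $w\in\mathcal W$ has the following property. If $v,v'$ satisfy (1.3) and*

$$\sigma[v+w]=\sigma[v'+w]\quad\text{on }\mathcal M',$$

*then $v=v'$.*

The set of good backgrounds depends on $E$ and $\mathcal M'$, but not on $v,v'$. Being dense, it contains arbitrarily weak backgrounds.

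The next theorem shows that richness cannot be weakened.

**Theorem 3.2.** *Let $d\ge2$ and $E>0$, let (1.2) hold, and let $w$ be real, bounded and supported in $\overline\Omega$. Let $k_1,\dots,k_J\in S$, $N\in\mathbb N$ and $\varepsilon>0$. Then there are real potentials $v\ne v'$, compactly supported in $D$ and of $C^N$ norm less than $\varepsilon$, such that*

$$A[v+w](k_j,l)=A[v'+w](k_j,l),\qquad l\in S,\quad j=1,\dots,J .$$

*Consequently, Problem 1 is not uniquely solvable for this $w$ on any set that is not rich.*

To see the last assertion, successively select pairs of $\mathcal M'$ with a new $k$ and a new $l$. If $\mathcal M'$ is not rich, the process stops, so $\mathcal M'$ is covered by finitely many sets $\{k=k_j\}$ and $\{l=l_j\}$. Now use reciprocity, $A(k,l)=A(-l,-k)$.

Theorem 3.2 is proved in Appendix D. For related non-uniqueness results, see [3] for finite sets of pairs and [22] for one incident wave.

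Theorem 3.1 applies in particular to the following data.

1. Backscattering, $l=-k$, for any infinite set of directions.
2. A fixed source and a fixed detector in $d=3$, while the sample $v+w$ turns through an arbitrarily small angle about an axis parallel to neither $k$ nor $l$.
3. The set $k-l=p$ for one fixed $p$, where $0<|p|<2\sqrt E$ and $d\ge3$. In the Born approximation these data reduce to a single number.

All these sets lie in proper analytic subsets of $\mathcal M_E$, so analytic continuation does not reduce them to the full data.

### 3.2 The case of backscattering

We replace (3.1) by the weaker assumption that, for some unit vector $\omega$,

$$\inf_{x\in\Omega}\omega x<\min_{x\in\overline D}\omega x,\qquad \max_{x\in\overline D}\omega x<\sup_{x\in\Omega}\omega x .\tag{3.2}$$

This allows a convex $\Omega$ at any distance from $D$, as in [10, 18], provided that it is long enough. It also allows two small balls. Fix a unit vector $\omega^\perp$ orthogonal to $\omega$, and put

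$$\kappa_n=\sqrt{E+n^2}\,\omega^\perp-in\omega\in Q,\qquad n\in\mathbb N.$$

**Theorem 3.3.** *Let $d\ge2$ and $E>0$, and let (1.2) and (3.2) hold. Then generic $w\in\mathcal W$ has the following property. For every $u\in H$ there are $n_j\in\mathbb N$ and $C_j\in\mathbb C$, independent of $v$, such that*

$$T_v(u,u)=\lim_{j\to\infty}C_j\,\big(\sigma[v+w]-\sigma[w]\big)(\kappa_{n_j},-\kappa_{n_j})\tag{3.3}$$

*for all $v$ satisfying (1.3). In particular, $v$ is determined by $\sigma[v+w](k,-k)$ for $k$ in any infinite subset of the circle $S\cap\operatorname{span}(\omega,\omega^\perp)$.*

Formula (3.3) is proved in Appendix B. The points $\kappa_n$ lie on the complexification of this circle, which is isomorphic to $\mathbb C\setminus\{0\}$. The right-hand side is therefore determined by the stated data. Polarization gives $T_v$, then (2.4) gives the phased amplitude, and Section 2.3 gives $v$.

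**Corollary 3.4.** *For $w$ as in Theorem 3.3, the restriction of $\sigma[v+w]$ to any of the sets $\Gamma_E$ determines $v$.*

Indeed, $k-l=p$ with $|p|=2\sqrt E$ forces $k=-l=p/2$. Thus $\Gamma_E$ contains all backscattering pairs.

### 3.3 Proof of Theorem 3.1

The proof has two steps. The first passes from phaseless data on an arbitrary analytic set to phased backscattering data.

**Proposition 3.5.** *Assume (3.1). Let $Z\subset Q\times Q$ be an irreducible analytic set of positive dimension. After interchanging the two coordinates of $Z$ if necessary, generic $w$ has the following property. If $T,T'\in\mathcal T$ and $\Sigma_{w,T}=\Sigma_{w,T'}$ on $Z$, then*

$$(T-T')(\psi_w(m),\psi_w(m))=0\qquad\text{for all }(k,m)\in Z .$$

The second step shows that a generic background turns a prescribed sequence of evanescent waves into a universal family of illuminations of $D$.

**Proposition 3.6.** *Assume (3.1). Let $m_n\in Q$ and $|m_n|\to\infty$. For generic $w$, the set $\{c\,\psi_w(m_n):c>0,\ n\in\mathbb N\}$ is dense in $H$.*

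These propositions are proved in Appendices C and A, respectively.

*Proof of Theorem 3.1.* Take $(k_j,l_j)\in\mathcal M'$ as in the definition of richness. Consider the smallest analytic subset of $Q\times Q$ containing all $(k_j,-l_j)$. Only finitely many of its irreducible components meet the compact set $S\times S$. Hence one component $Z$ contains infinitely many of these points, and it has positive dimension. Orient $Z$ as in Proposition 3.5.

With either orientation, the second coordinates of points of $Z$ include an infinite set $S'\subset S$. The smallest analytic set $Z'\subset Q$ containing $S'$ is infinite, hence unbounded. Choose $m_n\in Z'$ with $|m_n|\to\infty$. The objects $Z$ and $m_n$ depend only on $\mathcal M'$. By Baire's theorem, generic $w$ satisfies both propositions.

Suppose that $\sigma[v+w]=\sigma[v'+w]$ on $\mathcal M'$. Then $\Sigma_{w,T_v}=\Sigma_{w,T_{v'}}$ on $Z$. By Proposition 3.5, the holomorphic function

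$$m\mapsto(T_v-T_{v'})(\psi_w(m),\psi_w(m))$$

vanishes on $S'$, and therefore on $Z'$. Proposition 3.6 gives $(T_v-T_{v'})(u,u)=0$ for all $u\in H$. Thus $T_v=T_{v'}$, and $v=v'$ by Section 2.3. ∎

**Remark 3.7.** The passage from intensities to phased data uses only the representation (2.5). It applies to any reciprocal scatterer in $D$ whose amplitude has this form.

## 4 Conclusions

Under (1.2) and (3.1), Theorems 3.1 and 3.2 identify all sets $\mathcal M'$ on which Problem 1 is uniquely solvable for some real background. In comparison with [10, 18], the energy is fixed and the determination is exact. The $d$-dimensional set $\Gamma_E$ can be replaced by an arc, or by a convergent sequence, in its backscattering part. Multiple scattering, which the iterations of [10] correct for, is here the source of the information.

Our results do not supersede the approximation estimates of [10]. The proofs use exponentially weak features of $w$ and analytic continuation of the data, and they give no useful stability bound. Baire genericity does not cover a prescribed background, such as the box used in [10], and it does not imply an almost sure statement for a random one. These questions remain open here, as does the case of a single ball $\Omega$ much smaller than $D$.

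## Appendix A. Proof of Proposition 3.6

We add to the background a faint hologram, which converts an evanescent wave into a prescribed source. Holography with evanescent waves is known in optics [4], and the category argument is the usual one for universal families [9]. A reflector shaped to produce a prescribed local field is used in [22].

Fix $u\in H$ and $\varepsilon>0$. The set of $w$ for which $\|c\,\psi_w(m_n)-u\|<\varepsilon$ for some $c>0$ and $n$ is open. Since $H$ is separable, it suffices to prove that this set is dense.

Let $w_0\in C_0^\infty(\Omega)$ be real and $K=\overline D\cup\operatorname{supp}w_0$. Passing to a subsequence, assume that $\omega(m_n)\to\omega$. By (3.1) there are a ball $W\Subset\Omega$ and a number $h$ with

$$\max_{x\in K}\omega x<h<\inf_{x\in W}\omega x .$$

By Lemma 2.1, choose $\varphi\in C_0^\infty(W)$ with $\|R_{w_0}\varphi+u\|_H<\varepsilon$. Put

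$$c_n=e^{h|\operatorname{Im}m_n|},\qquad \eta_n=2c_n\operatorname{Re}(\varphi\,e_{-m_n}),\qquad w_n=w_0+\eta_n .\tag{A.1}$$

The function $c_ne_{-m_n}$ is exponentially small on $W$, so $\eta_n\to0$ in $C^\infty$. Also $c_n^{-1}e_{m_n}\to0$ uniformly on $K$. Hence

$$c_n^{-1}w_ne_{m_n}=\varphi+\bar\varphi\,e^{2i(\operatorname{Re}m_n)x}+o(1)\quad\text{in }L^2 .\tag{A.2}$$

Since $|\operatorname{Re}m_n|\to\infty$, this converges weakly to $\varphi$. On bounded sets $R_{w_n}\to R_{w_0}$ in norm, and $R_{w_0}$ is compact. Therefore

$$c_n^{-1}\psi_{w_n}(m_n)\to-R_{w_0}\varphi\quad\text{in }H.\tag{A.3}$$

So $w_n$ belongs to our open set for large $n$. ∎

## Appendix B. Small scatterers and proof of Theorem 3.3

### B.1 Small scatterers at exposed points

As in the enclosure method [11], complex plane waves single out the extreme points of a support.

Let $w_0\in C_0^\infty(\Omega)$ be real, let $K\supset\overline D\cup\operatorname{supp}w_0$ be compact, and let $\Theta$ be a finite set of unit vectors. We call $y=(y_\theta)_{\theta\in\Theta}\in\Omega^\Theta$ *exposed over $K$* if, for each $\theta$,

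$$\theta y_\theta>\theta x\qquad\text{for all }x\in K\cup\{y_{\theta'}:\theta'\ne\theta\}.$$

In this case there is $\gamma>0$ such that

$$\omega'(y_\theta-x)\ge\gamma\quad\text{if }|\omega'-\theta|<\gamma\ \text{ and }\ x\in K\cup\bigcup_{\theta'\neq\theta}B(y_{\theta'},\gamma).\tag{B.1}$$

Fix $N\ge1$, $c_0\in(0,1]$, $p=N+d+1$ and $0<\delta\le c_0\gamma/(3p)$. Take $\chi\in C_0^\infty(B(0,1))$ with $\chi\ge0$ and $\int\chi=1$. For large $\lambda$ put

$$r=e^{-\delta\lambda},\quad \mu=r^p,\quad \chi_\theta(x)=r^{-d}\chi\Big(\frac{x-y_\theta}r\Big),\quad w_\lambda=w_0+\eta_\lambda+\mu\sum_{\theta\in\Theta}\chi_\theta .\tag{B.2}$$

Here $\eta_\lambda\in C_0^\infty(\Omega)$ is real, supported in $K$, and $\|\eta_\lambda\|_\infty=O(r)$. Note that $\|\mu\chi_\theta\|_{C^N}=O(r)$.

We say that $k\in Q$ has *type $\theta$* if $c_0\lambda\le|\operatorname{Im}k|\le\lambda$ and $|\omega(k)-\theta|<\gamma$.

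**Lemma B.1.** *Let $k$ have type $\theta$, and let $g_y$ correspond to $w_0$. Uniformly for $T$ in bounded sets,*

$$\psi_{w_\lambda}(k)=-\mu e_k(y_\theta)\big(g_{y_\theta}+O(\lambda r)\big)\quad\text{in }H,\tag{B.3}$$

$$F_{w_\lambda,T}(k,m)=\mu e_k(y_\theta)\big(\psi_{w_0,T}(y_\theta,m)+O(\lambda re^{C|m|})\big),\qquad m\in Q.\tag{B.4}$$

*If $m$ has type $\theta'$, then*

$$\frac{F_{w_\lambda,T}(k,m)}{e_k(y_\theta)e_m(y_{\theta'})}=
\begin{cases}-\mu^2\big(G_{w_0,T}(y_\theta,y_{\theta'})+O(\lambda r)\big),&\theta'\ne\theta,\\[2pt]
\mu\,\big(1+O(\lambda r)\big),&\theta'=\theta.\end{cases}\tag{B.5}$$

*Proof.* By (B.1), $|e_k/e_k(y_\theta)|\le\mu^3$ on $K$ and on $\operatorname{supp}\chi_{\theta'}$ for $\theta'\ne\theta$. On $\operatorname{supp}\chi_\theta$ this quotient is $1+O(\lambda r)$. Thus, pointwise,

$$s_k:=\frac{w_\lambda e_k}{\mu e_k(y_\theta)}=\chi_\theta\,(1+O(\lambda r))+O(\mu^2),$$

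and $s_k$ is supported in $\Omega$. Since $\|w_\lambda-w_0\|_\infty=O(r)$, estimates (2.2) give

$$R_{w_\lambda}s_k=G_{w_0}(\cdot,y_\theta)+O(\lambda r)$$

on compact sets not containing $y_\theta$. They also give $R_{w_\lambda}s_k=O(r^{-d})$ on bounded sets. Formula (B.3) follows from (2.1).

On bounded sets, $\psi_{w_\lambda}(m)-\psi_{w_0}(m)=O(re^{C|m|})$, and $\psi_{w_0}(m)$ has $C^1$ norm $O(e^{C|m|})$. Now (B.4) follows from $F_{w_\lambda}(k,m)=\mu e_k(y_\theta)\langle s_k,\psi_{w_\lambda}(m)\rangle$ and (B.3).

For (B.5), write

$$\frac{F_{w_\lambda}(k,m)}{e_k(y_\theta)e_m(y_{\theta'})}=\int w_\lambda\frac{e_k\,e_m}{e_k(y_\theta)e_m(y_{\theta'})}\,dx-\mu^2\langle s_m,R_{w_\lambda}s_k\rangle .$$

If $\theta'\neq\theta$, the integral is $O(\mu^3)$ and the pairing is $G_{w_0}(y_\theta,y_{\theta'})+O(\lambda r)$. If $\theta'=\theta$, the integral is $\mu(1+O(\lambda r))$ and the second term is $O(\mu^2r^{-d})=O(\mu r)$. In both cases (B.3) gives the contribution of $T$. ∎

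### B.2 Proof of formula (3.3)

For given $w$ and $n$, put

$$a=\psi_w(\kappa_n),\quad \tilde a=\psi_w(\bar\kappa_n),\quad t=F_w(\kappa_n,\kappa_n),\quad \tilde t=F_w(\bar\kappa_n,\bar\kappa_n).$$

For $u\in H$ and $\varepsilon>0$, consider the open set of $w$ such that, for some $n$ and $c>0$,

$$\|a/c-u\|<\varepsilon,\qquad (1+|t|/c^2)\,\|\tilde a\|^2<\varepsilon|\tilde t| .\tag{B.6}$$

We show that this set is dense. Fix a real $w_0\in C_0^\infty(\Omega)$ and $N\ge1$. By (3.2), choose $y_\pm\in\Omega$ with

$$\omega y_-<\omega x<\omega y_+\qquad\text{for }x\in K_0:=\overline D\cup\operatorname{supp}w_0 .$$

Let $K$ be the union of $K_0$ and a small closed ball about $y_+$. For $\Theta=\{-\omega\}$, the point $y_-$ is exposed over $K$. Use (B.2) with $\lambda=n$, $c_0=1$ and $\delta$ small. For $\eta_\lambda$ take the hologram (A.1) with

$$m_n=\kappa_n,\qquad W=B(y_+,\delta),\qquad h=\omega y_+-2\delta .$$

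It is $O(r)$, as required, and $w_\lambda\to w_0$ in $C^N$.

The bump at $y_-$ lies in $\{\omega x<h\}$, so (A.2) and (A.3) remain valid. This gives the first inequality in (B.6), with $c=c_n$. On $\operatorname{supp}w_\lambda$ we have $|e_{\kappa_n}|\le c_nr^{-3}$, so (2.1) and (A.2) give $|t|/c_n^2=O(r^{-3})$. Since $\bar\kappa_n$ has type $-\omega$, formulas (B.3) and (B.5) give $\|\tilde a\|^2/|\tilde t|=O(r^p)$. As $p\ge4$, the second inequality also holds for large $n$.

By separability and Baire's theorem, generic $w$ satisfies (B.6) for all $u$ and $\varepsilon$, with $n,c$ depending on them. From (2.5),

$$\frac{(\Sigma_{w,T}-\Sigma_{w,0})(\kappa_n,\kappa_n)}{c^2\,\overline{\tilde t}}=T(a/c,a/c)+\Big(\frac t{c^2}+T(a/c,a/c)\Big)\frac{\overline{T(\tilde a,\tilde a)}}{\overline{\tilde t}} .$$

By (B.6), the right-hand side tends to $T(u,u)$ as $\varepsilon\to0$. This proves (3.3). ∎

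## Appendix C. Proof of Proposition 3.5

### C.1 Directions at infinity

The set $Z$ is unbounded. We distinguish two cases.

**Case I.** There is a sequence $(k_n,m_n)\in Z$ tending to infinity with $|k_n|/|m_n|$ bounded above and away from zero. Passing to a subsequence, assume that $\omega(k_n)\to\omega_1$ and $\omega(m_n)\to\omega_2$. Put $\Theta=\{\pm\omega_1,\pm\omega_2\}$, and fix any $m_*\in S$. We speak of Case Ia if $\omega_1\ne\omega_2$, and of Case Ib if $\omega_1=\omega_2=:\omega$.

**Case II.** There is no such sequence. After interchanging the coordinates if necessary, $Z\cap\{|m|<|k|\}$ is unbounded. Choose $\rho_0>\sqrt E$ so that $|k|\ne|m|$ on $Z\cap\{|k|\ge\rho_0\}$, and put

$$Z_1=\{(k,m)\in Z:\ |k|>\rho_0,\ |m|<|k|\}.$$

This set is nonempty and open in $Z$, and its boundary lies in $\{|k|=\rho_0\}$. On $Z_1$ we have $|m|=o(|k|)$ as $|k|\to\infty$. Fix $(k_*,m_*)\in Z_1$.

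Call a unit vector $\omega$ *bad* if there are $\delta,C>0$ and holomorphic functions $h_n$ on $Q$, defined for all large integers $n$, such that

$$|h_n(m)|\le Ce^{C|m|},\qquad |h_n(m_*)|\ge\delta,$$

$$|h_n(m)|\le e^{-\delta n}\quad\text{whenever }(k,m)\in Z_1,\ |k|=n,\ |\omega(k)-\omega|<\delta .$$

**Lemma C.1.** *In Case II some unit vector is not bad.*

*Proof.* Otherwise finitely many of the corresponding caps cover the unit sphere. Let $\Pi_n$ be the product of their functions $h_n$. There are $c,C>0$ such that $|\Pi_n(m_*)|\ge c$, $|\Pi_n(m)|\le C$ for $|m|\le\rho_0$, and $|\Pi_n(m)|\le e^{-cn+o(n)}$ on $Z_1\cap\{|k|=n\}$.

Apply the maximum principle on $Z_1\cap\{|k|<n\}$ to $\Pi_n(m)\,(k\bar k_*/|k_*|)^\nu$, where $\nu\in\mathbb N$. We obtain

$$c|k_*|^\nu\le\max\big(C\rho_0^\nu,\ n^\nu e^{-cn+o(n)}\big).$$

Letting $n\to\infty$ and then $\nu\to\infty$ contradicts $|k_*|>\rho_0$. ∎

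In Case II we fix such a vector $\omega$ and put $\Theta=\{\pm\omega\}$. In all cases $\Theta$ is independent of the background. For $y=(y_\theta)_{\theta\in\Theta}$ define

$$\Lambda_{w,T}(y)=\begin{cases}
G_{w,T}(y_{\omega_1},y_{\omega_2})\,\overline{G_{w,T}(y_{-\omega_1},y_{-\omega_2})},&\text{Case Ia},\\[2pt]
T(g_{y_\omega},g_{y_\omega})+\overline{T(g_{y_{-\omega}},g_{y_{-\omega}})},&\text{Case Ib},\\[2pt]
\psi_{w,T}(y_\omega,m_*)\,\overline{\psi_{w,T}(y_{-\omega},\bar m_*)},&\text{Case II}.
\end{cases}$$

### C.2 Two lemmas on $\Lambda$

Fix $j\in\mathbb N$. Let $\mathcal P$ be the set of pairs $(T,T')\in\mathcal T^2$ with both norms at most $j$. It is compact and metrizable in the topology of pointwise convergence. Put

$$\mathcal P_w=\{(T,T')\in\mathcal P:\ \Sigma_{w,T}=\Sigma_{w,T'}\ \text{on }Z\}.$$

The condition $(T,T')\in\mathcal P_w$ is closed in $\mathcal W\times\mathcal P$. By compactness of $\mathcal P$, for every continuous function $f$ on $\mathcal W\times\mathcal P$ and every $\varepsilon>0$,

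$$\{w:\ |f(w,\cdot)|<\varepsilon\ \text{on }\mathcal P_w\}\quad\text{is open}.\tag{C.1}$$

In the next two lemmas, $w_0\in C_0^\infty(\Omega)$ is real and $K=\overline D\cup\operatorname{supp}w_0$. The first says that small scatterers at exposed points allow the data to measure $\Lambda$.

**Lemma C.2.** *Let $y$ be exposed over $K$, and let $N\ge1$, $\varepsilon>0$. There is a real $w\in C_0^\infty(\Omega)$ such that $\|w-w_0\|_{C^N}<\varepsilon$, $\operatorname{supp}(w-w_0)\subset\bigcup_\theta B(y_\theta,\varepsilon)$, and*

$$|\Lambda_{w_0,T}(y)-\Lambda_{w_0,T'}(y)|<\varepsilon\qquad\text{for all }(T,T')\in\mathcal P_w .$$

*Proof.* We take $w=w_\lambda$ from (B.2), with $\eta_\lambda=0$. The first two conditions hold for large $\lambda$.

In Case I take $\lambda=\max(|k_n|,|m_n|)$ and $c_0$ small. For large $n$, the vectors $k_n,m_n,\bar k_n,\bar m_n$ have types $\omega_1,\omega_2,-\omega_1,-\omega_2$. Put

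$$b_n=e_{k_n}(y_{\omega_1})\,e_{m_n}(y_{\omega_2})\,\overline{e_{\bar k_n}(y_{-\omega_1})\,e_{\bar m_n}(y_{-\omega_2})}\neq0 .$$

In Case Ia, formula (B.5) gives

$$\Sigma_{w_\lambda,T}(k_n,m_n)=\mu^4b_n\big(\Lambda_{w_0,T}(y)+o(1)\big),$$

uniformly in $T$, and the assertion follows.

In Case Ib, let $F,F'$ be the values of $F_{w_\lambda,T}$ and $F_{w_\lambda,T'}$ at $(k_n,m_n)$. Let $\tilde F,\tilde F'$ be their values at the conjugate point. We use (B.3) for the differences and (B.5) for the other factors. On $\mathcal P_{w_\lambda}$ this gives

$$0=(F-F')\overline{\tilde F}+F'\,\overline{(\tilde F-\tilde F')}=\mu^3b_n\big(\Lambda_{w_0,T}(y)-\Lambda_{w_0,T'}(y)+o(1)\big),$$

again uniformly.

In Case II take $\lambda=n$ and $c_0=1/2$. Suppose that for every large $n$ some $(T_n,T_n')\in\mathcal P_{w_n}$ violates the required inequality. Define

$$h_n(m)=\psi_{w_0,T_n}(y_\omega,m)\overline{\psi_{w_0,T_n}(y_{-\omega},\bar m)}-\psi_{w_0,T_n'}(y_\omega,m)\overline{\psi_{w_0,T_n'}(y_{-\omega},\bar m)} .$$

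These functions are holomorphic, $|h_n(m)|\le Ce^{C|m|}$, and $|h_n(m_*)|\ge\varepsilon$. Let $(k,m)\in Z_1$, $|k|=n$ and $|\omega(k)-\omega|<\gamma$. Applying (B.4) at $(k,m)$ and at $(\bar k,\bar m)$, we get

$$|h_n(m)|\le Cn\,e^{-\delta n+C|m|}\le e^{-\delta n/2}$$

for large $n$, because $|m|=o(n)$. Thus $\omega$ is bad, a contradiction. ∎

**Lemma C.3.** *If $\Lambda_{w_0,T}=\Lambda_{w_0,T'}$ on a nonempty open set of configurations exposed over $K$, then*

$$(T-T')(\psi_{w_0}(m_*),\psi_{w_0}(m_*))=0.$$

*Proof.* We omit the index $w_0$. Exposed points lie in the connected set $X=\mathbb R^d\setminus\operatorname{conv}K$. The set $X^2$ with the diagonal removed is also connected. By real-analyticity, the assumed identity holds for all points of $X$ at which it is defined.

*Case Ia.* We get $|G_T(y,z)|=|G_{T'}(y,z)|$ for distinct $y,z\in X$. For $\omega_2=-\omega_1$ this is the identity itself. Otherwise it follows by taking the same pair of points in both factors.

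Let $z=-sm_*/|m_*|$ and $s\to\infty$. By (2.3), $|\psi_T(y,m_*)|=|\psi_{T'}(y,m_*)|$ on $X$. We now recover the phase along a ray, as in [16]. Put $\xi=(T-T')(\psi(m_*),\psi(m_*))$ and $y=-sm_*/|m_*|$. Both functions equal $e^{-i\sqrt Es}+o(1)$, and their difference is $-a(s)(\xi+o(1))$. Hence

$$\operatorname{Re}\big(a(s)e^{i\sqrt Es}\xi\big)=o(|a(s)|),$$

which forces $\xi=0$.

*Case Ib.* Letting $y_{-\omega}\to\infty$ gives $(T-T')(g_y,g_y)=0$ on $X$. Now use (2.3).

*Case II.* At infinity, each of the four factors in the identity differs by $o(1)$ from $e_{m_*}$ or $e_{\bar m_*}$. These exponentials have modulus at least one on a half-space, so no factor vanishes identically. Therefore $\psi_{T'}(\cdot,m_*)=c\,\psi_T(\cdot,m_*)$ on $X$, and the same asymptotics give $c=1$. Thus $(T-T')(g_y,\psi(m_*))=0$ on $X$, and Lemma 2.1 completes the proof. ∎

### C.3 The category argument

By (C.1), the set

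$$\mathcal O=\{w:\ |(T-T')(\psi_w(m_*),\psi_w(m_*))|<1/j\ \text{ on }\mathcal P_w\}$$

is open. We prove that it is dense. Fix a real $w_0\in C_0^\infty(\Omega)$, put $K=\overline D\cup\operatorname{supp}w_0$, and consider the compact set

$$\mathcal P^*=\{(T,T')\in\mathcal P:\ |(T-T')(\psi_{w_0}(m_*),\psi_{w_0}(m_*))|\ge1/(2j)\}.$$

By continuity of $\psi_w(m_*)$, it suffices to find $w$ arbitrarily close to $w_0$ with $\mathcal P_w\cap\mathcal P^*=\varnothing$.

*An exposed configuration.* By (3.1), $K\subset\operatorname{conv}K'$ for some compact $K'\subset\Omega$. Let $x_\theta$ maximize $\theta x$ on $K'$. For small $s>0$, the points $y^*_\theta=x_\theta+s\theta$ form a configuration exposed over $K$. Choose balls $W_\theta\Subset\Omega$ about $y_\theta^*$ so small that every configuration in $\prod_\theta\overline W_\theta$ is exposed over $K$.

*An increasing set of uniqueness.* Let

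$$\Xi=\{\xi\in(\mathbb R^d)^\Theta:\ |\xi|<1,\ \theta\xi_\theta>0\text{ for all }\theta\}.$$

Take a sequence $\xi^i\in\Xi$ having every point of $\Xi$ as a limit point. Put $y^i=y^*-t_i\xi^i$, where $t_i\downarrow0$ so fast that $y^i\in\prod W_\theta$ and each $\theta y^i_\theta$ increases strictly with $i$.

A real-analytic function near $y^*$ that vanishes at all $y^i$ is zero near $y^*$. Indeed, its lowest homogeneous Taylor term would vanish on the open set $\Xi$. By Lemma C.3 and compactness, there are $I\in\mathbb N$ and $\beta>0$ such that

$$\max_{i\le I}|\Lambda_{w_0,T}(y^i)-\Lambda_{w_0,T'}(y^i)|\ge\beta\qquad\text{on }\mathcal P^*.\tag{C.2}$$

*Successive perturbations.* Let $\mathcal O_i$ be the set of $w$ such that

$$|\Lambda_{w_0,T}(y^i)-\Lambda_{w_0,T'}(y^i)|<\beta\qquad\text{on }\mathcal P_w .$$

It is open by (C.1). Let $\mathcal U$ be an arbitrarily small open neighbourhood of $w_0$ on which $|\Lambda_{w,T}(y^i)-\Lambda_{w_0,T}(y^i)|<\beta/4$ for all $i\le I$ and $\|T\|\le j$.

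Apply Lemma C.2 successively, for $i=1,\dots,I$, to $w_{i-1}$ and $y^i$, with $\varepsilon<\beta/2$ sufficiently small and $N$ sufficiently large. Since $\theta y_\theta^i$ increases, the supports of the earlier perturbations can be kept so small that each $y^i$ is exposed over $\overline D\cup\operatorname{supp}w_{i-1}$. By openness we obtain

$$w_i\in\mathcal U\cap\mathcal O_1\cap\dots\cap\mathcal O_i .$$

By (C.2), $\mathcal P_{w_I}\cap\mathcal P^*=\varnothing$. Thus $\mathcal O$ is dense.

Finally, intersect the sets $\mathcal O$ over all $j\in\mathbb N$ and over a countable dense set of points $m_*\in S$ in Case I, or $(k_*,m_*)\in Z_1$ in Case II. For $w$ in this intersection, the conclusion of Proposition 3.5 holds on $S$, or on $Z_1$, by continuity. By the identity principle it holds on $Q$, or on $Z$. ∎

## Appendix D. Proof of Theorem 3.2

We may assume that $0\in D$ and that the $k_j$ are distinct. We write $B_r=B(0,r)$. The plan is to annihilate all high multipole moments of the additional scattered fields by a Newton scheme, and then to match the finitely many remaining moments by the Borsuk–Ulam theorem.

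### D.1 Choice of a base potential

**Lemma D.1.** *There are an integer $P\ge2$ and arbitrarily small real $v_0\in C_0^\infty(D\setminus\{0\})$ with the following property. Let $u_1,\dots,u_{2J}$ be the real and imaginary parts of the functions $\psi_{v_0+w}(k_j)$. If $\zeta\in\mathbb C^d\setminus\{0\}$, $\zeta^2=0$, $a\in\mathbb C^{2J}$, and*

$$\sum_i a_i(\zeta\nabla)^pu_i(0)=0\qquad\text{for }0\le p\le P,\tag{D.1}$$

*then $a=0$.*

*Proof.* Let $\mathcal Z$ be the compact manifold of pairs $(\zeta,a)$ with $\zeta^2=0$ and $|\zeta|=|a|=1$. Fix such a pair. At $v_0=0$, write $u=\sum a_iu_i=\psi^++\psi^-$, where $\psi^+$ is a combination of the $\psi_w(k_j)$ and $\psi^-$ is a combination of their conjugates. The $\psi_w(k_j)$ are linearly independent, so $\psi^+$ and $\psi^-$ are not both zero.

The derivative of the left side of (D.1) at $v_0=0$, in a real direction $\dot v$, is $-\langle\dot v,K_p\rangle$, where

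$$K_p(x)=(\zeta\nabla_y)^p\big[\psi^+(x)G_w(x,y)+\psi^-(x)\overline{G_w(x,y)}\big]_{y=0}.$$

We claim that the $K_p$ span an infinite-dimensional space on $D\setminus\{0\}$.

Write $\operatorname{Re}G_0(x,y)=\Gamma(|x-y|^2)$. Since $\zeta^2=0$, as $x\to0$ we have

$$K_p(x)=u(x)(-2\zeta x)^p\,\Gamma^{(p)}(|x|^2)+O(1).$$

If $u\not\equiv0$, then along a suitable ray $|u|\asymp|x|^\nu$ for some $\nu$, and $|K_p|\asymp|x|^{\nu+2-d-p}$ for all large $p$. This proves the claim in that case.

If $u\equiv0$, then $\psi^+\not\equiv0$ and $K_p=2i\psi^+(\zeta\nabla_y)^p\operatorname{Im}G_w(\cdot,y)|_{y=0}$. By unique continuation, a linear relation among the $K_p$ gives a polynomial $\Pi$ for which $\Pi(\zeta\nabla_y)G_w(\cdot,y)|_{y=0}$ is both outgoing and incoming. By Rellich's lemma and unique continuation, this function vanishes away from $0$. Its singularity then forces $\Pi=0$. The claim follows.

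By the claim and compactness of $\mathcal Z$, there are $P$ and a finite-dimensional real space $V\subset C_0^\infty(D\setminus\{0\})$ such that the derivative of system (D.1) with respect to $v_0\in V$ has real rank greater than $\dim\mathcal Z$. This holds on all of $\mathcal Z$ and for all small $v_0\in V$. The solutions $(v_0,\zeta,a)$ of (D.1) with small $v_0$ therefore lie in countably many submanifolds of dimension less than $\dim V$. Their projection to $V$ has measure zero. ∎

### D.2 A linear estimate

Put $b=v_0+w$ and $M=N+2P+d+2$. Let $\rho>0$ be small, so that $B_{3\rho}\subset D$ and $b=0$ in $B_{3\rho}$. For $\rho\le r\le2\rho$, let $X_r$ be the real space $H_0^M(B_r\setminus\overline B_{\rho/2})$.

Let $Y$ be the real vector space of $J$-tuples $\phi=(\phi_j)$ of finite complex combinations of regular spherical waves of degree greater than $\ell$. These are the entire solutions of $\Delta u+Eu=0$ obtained by separation of variables. Put $\|\phi\|_r=\|\phi\|_{L^2(B_r)}$. For real $q\in H_0^M(B_{2\rho})$ define

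$$\phi_j^q=\phi_j-R_{b+q}(q\phi_j),\qquad g_{q,\phi}=\operatorname{Re}\sum_j\psi_{b+q}(k_j)\,\phi_j^q .$$

**Lemma D.2.** *There are $\rho,\ell,s,\varepsilon_*,C>0$ such that*

$$\|\phi\|_r\le C(r'-r)^{-s}\|g_{q,\phi}\|_{X_{r'}^*}\tag{D.2}$$

*whenever $\phi\in Y$, $\rho\le r<r'\le2\rho$, $q\in H_0^M(B_r)$ is real, and $\|q\|_{H^M}\le\varepsilon_*$.*

*Proof.* Write $g=g_{q,\phi}=\sum_{i=1}^{2J}u_i^q\varphi_i$. Here the $u_i^q$ are the real and imaginary parts of the $\psi_{b+q}(k_j)$, and the $\varphi_i$ are, up to sign, those of the $\phi_j^q$. All these functions solve $\Delta u=(q-E)u$ in $B_{3\rho}$. By induction,

$$\Delta^pg=2^p\sum_i\nabla^pu_i^q\cdot\nabla^p\varphi_i+\text{terms of order less than }p\text{ in }\varphi,\qquad p\le P .$$

Consider the constant-coefficient operator $\mathbb A$ of order $P$ with components

$$\nabla^{P-2}\Delta\varphi_i,\qquad \nabla^{P-p}\sum_i\nabla^pu_i(0)\cdot\nabla^p\varphi_i\quad(0\le p\le P).$$

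By Lemma D.1 its symbol is injective for all complex $\zeta\ne0$. Rescale (2.6) to $B_t$; the constant in front of $\|\mathbb A\varphi\|$ does not change. Choose $\rho$, and then $\varepsilon_*$, so small that the differences $\nabla^pu_i^q(x)-\nabla^pu_i(0)$ can be absorbed. Interpolating the lower order terms, we get

$$\|\varphi\|_{H^P(B_t)}\le C\big(\|g\|_{H^{2P}(B_t)}+\|\varphi\|_{L^2(B_t)}\big),\qquad \rho\le t\le2\rho .$$

Fix a smooth $\beta$ that vanishes near $\overline B_{\rho/2}$ and equals one outside $B_{3\rho/4}$. By interior regularity, $\|(1-\beta)g\|_{H^{2P}}\le C\|\varphi\|_{L^2(B_\rho)}$. For $t\ge r$ we also have

$$\|\phi^q-\phi\|_{H^1(B_{2\rho})}\le C\|\phi\|_t,\qquad \ell\|\phi\|_t\le t\|\nabla\phi\|_{L^2(B_t)},$$

the latter from the angular derivatives. The constants do not depend on $\ell$. Fixing $\ell$ large, we obtain

$$\|\phi\|_t\le C\|\beta g\|_{H^{2P}(B_t)},\qquad r\le t\le2\rho .\tag{D.3}$$

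Let $r\le t<t'\le r'$ and $\tau=t'-t$. Take a cutoff $\chi$ equal to one on $B_t$ and supported in $B_{t+\tau/2}$, with derivatives of order $n$ bounded by $C_n\tau^{-n}$. For some fixed $s_1$,

$$\|\chi\beta g\|_{H^{2P+1}(\mathbb R^d)}\le C\tau^{-s_1}\|\phi\|_{t'},\qquad \|\chi\beta g\|_{H^{-M}(\mathbb R^d)}\le C\tau^{-s_1}\|g\|_{X_{r'}^*},$$

the first bound by interior regularity. Interpolation in (D.3) and Young's inequality give, for some fixed $s$,

$$\|\phi\|_t\le\tfrac12\|\phi\|_{t'}+C\tau^{-s}\|g\|_{X_{r'}^*}.$$

Iterating along $t_n=r'-(r'-r)\vartheta^n$, where $0<\vartheta<1$ and $\vartheta^s>1/2$, proves (D.2). ∎

### D.3 The nonlinear construction

We use a Newton scheme on a scale of spaces, in the manner of Kolmogorov and Moser [13]. Let $Y_r^*$ be the Hilbert space of real-linear functionals on $Y$ that are bounded for $\|\cdot\|_r$. Its norm $\|\cdot\|_r^*$ decreases with $r$. Define

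$$\Psi(q)\phi=\operatorname{Re}\sum_j\langle q\psi_{b+q}(k_j),\phi_j\rangle .$$

Near zero, $\Psi$ is a smooth map from $H_0^M(B_r)$ to $Y_r^*$. Its first two derivatives are bounded uniformly in $r$, and $\Psi(0)=0$. The resolvent identity gives

$$(\Psi'(q)h)\phi=\langle h,g_{q,\phi}\rangle .$$

Let $q,r,r'$ be as in Lemma D.2. By (D.2) and the Hahn–Banach theorem, for each $z\in Y_r^*$ there is $h\in X_{r'}$ with

$$\Psi'(q)h=z,\qquad \|h\|_{H^M}\le C(r'-r)^{-s}\|z\|_r^* .\tag{D.4}$$

Let $L$ be the number of real components of the moments of the $J$ functions $q\psi_{b+q}(k_j)$ against spherical waves of degree at most $\ell$. Take a real subspace $V\subset C_0^\infty(B_{\rho/2})$ of dimension $L+1$. For $f\in V$ with $\|f\|_{H^M}=\alpha$ small, put

$$q_0=f,\qquad r_n=(2-2^{-n})\rho,\qquad \varepsilon_n=C_0\alpha\,4^{-sn},$$

where $C_0$ is chosen so that $\|\Psi(f)\|_{r_0}^*\le\varepsilon_0$.

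Suppose that $q_n\in H_0^M(B_{r_n})$ satisfies $\|\Psi(q_n)\|_{r_n}^*\le\varepsilon_n$. Let $h_n\in X_{r_{n+1}}$ minimize

$$\big(\|\Psi(q_n)+\Psi'(q_n)h\|_{r_{n+1}}^*\big)^2+\varepsilon_n^2\|h\|_{H^M}^2,$$

and put $q_{n+1}=q_n+h_n$. The minimizer is unique and depends continuously on $q_n$. Comparison with (D.4), followed by Taylor's formula, gives

$$\|h_n\|_{H^M}\le C2^{sn}\varepsilon_n,\qquad \|\Psi(q_{n+1})\|_{r_{n+1}}^*\le C4^{sn}\varepsilon_n^2\le\varepsilon_{n+1},$$

provided that $\alpha$ is small. All $q_n$ then have norm $O(\alpha)\le\varepsilon_*$, so the induction continues.

The $q_n$ converge in $H^M$, uniformly in $f$, to a real potential $q[f]$ depending continuously on $f$. It satisfies $\Psi(q[f])=0$, and $q[f]=f$ in $B_{\rho/2}$.

By the Borsuk–Ulam theorem there is $f$ for which $q[f]$ and $q[-f]$ have the same $L$ low moments. Their high moments vanish, and $q[f]\ne q[-f]$. For $m\in S$, the function $\psi_b(m)$ has an expansion in regular spherical waves that converges uniformly on $\overline B_{2\rho}$. Formula (2.4), with $b$ in place of $w$, therefore gives

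$$F_{b+q[f]}(k_j,m)=F_{b+q[-f]}(k_j,m),\qquad m\in S,\quad j=1,\dots,J .$$

The potentials $v=v_0+q[f]$ and $v'=v_0+q[-f]$ have the required properties when $v_0$ and $\alpha$ are small enough. ∎
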